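# Universality of Planar Representations of Consecutive Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a set function determines about the planar data from which it arises through a convex, subadditive score. Up to linear changes of coordinates, the set of such data can be any compact set defined by finitely many non-strict polynomial inequalities over $\mathbb Q$, even for consecutive submodular functions. Deciding from the exact values on consecutive sets whether such data exist is $\exists\mathbb R$-complete, and no family of conditions on boundedly many values decides it. The last two statements also hold for isometric embedding of a finite metric space into some normed plane.

## 1 Preliminaries

Fix $\mathcal V=\{1,\dots,n\}$. A *data set* is a tuple $p$ of vectors $p_i=(x_i,y_i)\in\mathbb R^2$, and $p_S=\sum_{i\in S}p_i$. The *priority* of a vector with $y>0$ is $g(x,y)=x/y$. We call $p$ *ordered* if all its coordinates are positive and $g(p_1)<\dots<g(p_n)$. The *consecutive* sets are $U_j^k=\{j,\dots,k\}$.

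Partition scan statistics lead to the program

$$\max_{\{S_1,\dots,S_t\}}\ \sum_{j=1}^t F(S_j),\qquad F(S)=f(p_S),\tag{1}$$

over partitions of $\mathcal V$. Here $f$ is a *score function*: it is continuous on $y>0$ and tends to $0$ at the origin along every wedge of bounded priority.

**Theorem 1** ([PehlNeill]). *For ordered data and a convex, subadditive score, (1) has an optimal partition into consecutive sets, which can be found in time $O(n^2t)$.*

Pehlivanian [Pehl] asks when a given $F$ arises in this way, and isolates the following property.

**Definition 1.** *$F$ is* consecutive submodular *if $F(U)+F(U')\ge F(U\cap U')+F(U\cup U')$ for all consecutive $U,U'$.*

He suggests that some similar condition might complete the characterization. We ask a finer question: given $F$, what does the set of all data that represent it look like?

A convex, subadditive score is positively homogeneous [Pehl], that is, *sublinear*. A linear form $\omega$ *supports* a sublinear $f$ at $v$ if $\omega\le f$ and $\omega(v)=f(v)$. Replacing $f$ by the maximum of supporting forms at the points $p_S$, we may assume that it is defined on all of $\mathbb R^2$.

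**Definition 2.** *$\mathcal R(F)$ is the set of data $p$ for which some sublinear $f\colon\mathbb R^2\to\mathbb R$ has $f(p_S)=F(S)$ for every $S$. The larger set $\mathcal R_c(F)$ is defined by requiring this only for consecutive $S$.*

Neither set imposes an order or a sign on the data. Both are invariant under $GL_2=GL_2(\mathbb R)$.

**Example:** Suppose $F(\{1,2,3\})=\sum_{i\le3}F(\{i\})$, with positive terms. A form supporting $f$ at $p_{\{1,2,3\}}$ then supports it at $p_1,p_2,p_3$, so the three points $p_i/F(\{i\})$ are collinear. Thus $F$ can impose polynomial equations on $p$ although $f$ is unknown.

### 1.1 Representation results

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to solvability of polynomial systems over $\mathbb R$. It contains NP. The problem ETR-INV asks whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete [AAM, Theorem 7].

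**Theorem 2.** *Let $\Sigma\subseteq\mathbb R^d$ be compact, possibly empty, and defined by finitely many non-strict polynomial inequalities with integer coefficients. There are $n$, a strictly increasing consecutive submodular $F\colon2^{\mathcal V}\to\mathbb Q$, and a polynomial map $\Phi\colon\mathbb R^d\to(\mathbb R^2)^n$ over $\mathbb Q$, such that:*

*(i) $\mathcal R(F)=\mathcal R_c(F)$, and $(T,\zeta)\mapsto T\Phi(\zeta)$ is a homeomorphism from $GL_2\times\Sigma$ onto this set, with inverse given by rational functions over $\mathbb Q$;*

*(ii) for $\zeta\in\Sigma$ the data $\Phi(\zeta)$ are ordered, and $f$ can be taken to be a norm;*

*(iii) if $\Sigma$ is given by an ETR-INV instance, then $n$ is polynomial in its size, and each value $F(S)$ is computable in polynomial time.*

A metric $D$ on $\{0,\dots,n\}$ is *Kalmanson* [Kal] if $D_{ac}+D_{be}\ge\max(D_{ab}+D_{ce},\,D_{ae}+D_{bc})$ whenever $a<b<c<e$.

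**Corollary 1.** *The following problems, with rational input in binary, are $\exists\mathbb R$-complete.*

*(a) Given the values of $F$ on consecutive sets, decide whether $\mathcal R_c(F)\neq\emptyset$. This remains complete if the data must be ordered, and remains hard for consecutive submodular $F$.*

*(b) Given a finite metric space, decide whether it embeds isometrically in some two-dimensional normed space. This remains hard for Kalmanson metrics.*

*Proof.* For membership in (a), guess $p$ and forms $\omega_U$ with $\omega_U(p_U)=F(U)$ and $\omega_U(p_{U'})\le F(U')$ for all consecutive $U,U'$. For (b), guess the points and a norming form for each difference. If the resulting seminorm is degenerate, the metric embeds in a line.

Hardness of (a) follows from Theorem 2. For (b), put $D_{ab}=D_{ba}=F(U_{a+1}^b)$ for $a<b$. Since $F$ is strictly increasing and consecutive submodular, with $F(\emptyset)=0$, this is a Kalmanson metric. An embedding $a\mapsto P_a$ gives $(P_a-P_{a-1})_a\in\mathcal R_c(F)$. Conversely, if $\Sigma\neq\emptyset$, then (ii) gives an embedding. □

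**Corollary 2.** *For rational-valued consecutive submodular $F$, the quotient $\mathcal R(F)/GL_2$ can be homeomorphic to any finite simplicial complex. For each real algebraic $\alpha$ there is such an $F$ that is represented by data over a field $K\subseteq\mathbb R$ if and only if $\alpha\in K$.*

*Proof.* For the first claim, let $\Sigma$ be the part of the standard simplex on which $\prod_{i\in I}\zeta_i=0$ for every non-face $I$. For the second, let $\Sigma=\{\alpha\}$. □

Corollary 3 in Section 1.5 excludes characterizations by boundedly many values.

These results contrast with those for the familiar fixed norms. Embeddability in the Euclidean plane is decided by five-point subspaces (Menger), and in the rectilinear plane by six-point subspaces [BC]. Edmonds [Edm] proved NP-completeness for $\ell_\infty^3$ and showed that it has no such criterion. The closest work with the norm unknown is that of Düvelmeyer [Düv], who treats the embedding problem algebraically and classifies two-distance sets in normed planes. We know of no earlier hardness or universality theorem in that setting. Recently, recognizing metrics of planar graphs was shown to be NP-hard [DKK+], and Bryant and Tupper [BT] gave convex-geometric representations of submodular functions in unrestricted dimension.

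The model for Theorem 2 is the universality theorem of Mnëv [Mnëv] and its analogue for linkages [KM]. We borrow von Staudt's geometric arithmetic, and from [AAM] the scaling of a system to a small range. The new difficulty is that the function measuring length is itself unknown, while all $2^n$ values are prescribed.

### 1.2 Construction of $F$

We first put $\Sigma$ in a normal form with a small parameter $\epsilon\in(0,1]$. Evaluate the defining polynomials from $1,\zeta_1,\dots,\zeta_d$ by sums, differences and products. Give each input or intermediate value $u$ a variable $z_u=\epsilon u$, and write $z_0$ for the variable of the constant $1$. A product is expressed by $z_uz_v=z'=z_0z_{uv}$, with $z'$ a new variable. Splitting equations into inequalities, we get a system

$$\lambda_j(z)\mu_j(z)\le\nu_j(z)+\kappa_j\epsilon,\qquad j=1,\dots,m,\tag{2}$$

where $\lambda_j,\mu_j,\nu_j$ are integer linear forms independent of $\epsilon$. The first two inequalities say $z_0=\epsilon$; they have $\lambda_j=\mu_j=0$ and $\kappa_j=\pm1$. All other $\kappa_j$ vanish.

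The solutions of (2) are the image of $\Sigma$ under a polynomial map $\Psi$ with a linear left inverse. They satisfy $|z|_\infty\le C_0\epsilon$ for some $C_0$, which is an absolute constant for ETR-INV. From now on we work with any system of the form (2) and any given $C_0$.

**Lemma 1.** *Given $t^0\in\mathbb Q^N$, a rational $\delta>0$ and an integer $H$, one can compute in polynomial time a rational point within $\delta$ of $t^0$ at which no nonzero integer polynomial of degree at most $12$, with coefficients bounded by $H$, vanishes.*

*Proof.* We use Kronecker substitution. Put $\beta_i=\sum_{k=0}^{12}i^k(13N^{12})^k$ and $t_i=t_i^0+M^{-\beta_i}$. A sum of at most twelve $\beta_i$ determines the power sums of its indices, and hence the indices. So distinct monomials in $t-t^0$ become distinct powers of $1/M$. For a large $M$ of polynomial bit length, the lowest nonzero term dominates. □

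We call such a point *generic*. In each use, $H$ is large enough for the polynomials considered below, after clearing denominators. Their coefficients are bounded in terms of earlier choices only.

Fix pairwise independent rational forms $\alpha_1,\alpha_2,\alpha_3$ on $\mathbb R^2$. A *register* is an unknown vector, and the *ground* register is $0$. A *coupling of type $i$* requires $\alpha_i$ to take the same value on two registers.

**Lemma 2.** *Given finitely many rational linear maps from $z$-space to $\mathbb R^2$, one can compute in polynomial time registers $R$, couplings, and rational linear maps $D_R$ that include the given ones, such that $z\mapsto(D_R(z))_R$ is a bijection onto the solutions of the couplings.*

*Proof.* Rescale so that $\alpha_3=\alpha_1+\alpha_2$, and use $(\alpha_1,\alpha_2)$ as coordinates. Begin with registers $(z_i,0)$, each coupled to ground with type 2. A new register is determined by two couplings of different types. In this way we can:

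- pass between $(s,0)$ and $(0,s)$;
- form $(s,t)$ from $(s,0)$ and $(0,t)$, and then $(s+t,0)$;
- form $(t,s-t)$ from $(t,0)$ and $(s,0)$, and then $(0,s-t)$.

Doubling and adding gives integer multiples. To divide $s$ by an integer $b$, create a register $(t,0)$, form $(bt,0)$, and couple it to $(s,0)$ with type 1. □

Define

$$q(x,y)=\frac{x^2+y^2}{y},\qquad w_r(x,y)=2rx+(1-r^2)y,\qquad N_r(x,y)=x-ry .$$

Then

$$q-w_r=N_r^2/y,\qquad w_r(\rho,1)\,w_{r'}-w_{r'}(\rho,1)\,w_r=2(r'-r)(1+rr')\,N_\rho.\tag{3}$$

So $w_r,w_{r'}$ are independent for distinct positive $r,r'$. Also $w_r(\rho,1)\ge1$ for $r,\rho\in[2,4]$.

We describe data by *vertices* $P_0,\dots,P_n$, with $p_a=P_a-P_{a-1}$. For $a<b$ the *chord* $ab$ is the set $U_{a+1}^b$, with vector $P_b-P_a$. Our vertices will lie close to the parabola $\pi(t)=(t^2,t)$, on which the chord between $\pi(t)$ and $\pi(t')$ has priority $t+t'$.

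The construction has six rounds. "Near" means within $10^{-3}$.

**Round 1: hinges.** Choose jointly generic numbers $\rho_1,\rho_2,\rho_3,r_1,\dots,r_m$ near $3$, and $\ell_{j,0},\ell_{j,-1},\ell_{j,1}$ near $0.4,\ 0.5,\ 0.6$ respectively. Put

$$\mathbf h_j=(r_j,1),\qquad \mathbf k_j=\tfrac1{10}(1-r_j^2,\,-2r_j).$$

Then $w_{r_j}(\mathbf k_j)=0$, and $N_{r_j}(\mathbf k_j)$ is near $1$. Apply Lemma 2 with $\alpha_i=w_{\rho_i}$ to the maps

$$\ell_{j,-1}\,\lambda_j\mathbf h_j\qquad\text{and}\qquad\ell_{j,1}\big(\mu_j\mathbf k_j-(\lambda_j+\nu_j)\mathbf h_j\big),\qquad j=1,\dots,m.\tag{4}$$

**Round 2: sites.** A *site* $v$ has a position $\tau_v\in(1,2)$, and the *sum* of two sites is the sum of their positions. A *twin* with sum $r$ and parameter $s$ consists of two sites at $(r\pm s)/2$. Create the following, in this order.

1. For each $j$ and $i\in\{-1,0,1\}$, a *hinge twin* with sum $r_j$ and parameter $\ell_{j,i}$. For $i=-1$ and $i=1$, assign its right site to the register holding the first and second map in (4), respectively. Assign all other hinge sites to ground.
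2. For each coupling of type $i$, a twin with sum $\rho_i$, with one site assigned to each of the two registers.
3. For each register, four *seeds* assigned to it. The position of a seed is its parameter. The ground seeds are called $G_1,G_2,A,B$.

The *bars* are the coupling twins, the six pairs of seeds of each register other than ground, and the pairs joining each site from 1 or 2 to the first two seeds of its register. All sites so far except the ground seeds are called *single*. The *sights* are the pairs $\{A,v\}$ and $\{v,B\}$ with $v$ single. Finally create:

4. For each bar or sight, a twin with the same sum, called its *gauge*.

Ground seeds and gauge sites are called *triple*. The *links* are the six pairs of ground seeds and the pairs joining each gauge site to $G_1$ and to $G_2$.

Choose the parameters in 2–4 jointly generic. Take $\tau_A$ near $1.1$, $\tau_B$ near $1.9$, other seeds near $1.5$, and twin parameters near $0$. Then all positions are distinct, $A$ is the leftmost site and $B$ the rightmost. Comparing linear forms in the parameters shows that no sight has the sum of a bar or link. Likewise no $r_j$ is the sum of a bar, link or sight, or twice the position of a triple site.

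**Rounds 3–5: vertices.** In Round 3, choose jointly generic numbers $\sigma_a$, three for each triple site, near $-1,0,1$. In Round 4, choose a small power $\eta$ of $1/4$ and put $\theta=\eta^{3/2}$. Constants in $O(\cdot)$ depend only on Rounds 1–3.

Place one vertex $\pi(\tau_v)$ at each single site, and three vertices $\pi(\tau_v+\eta\sigma_a)$ at each triple site. In Round 5, move the vertices other than the right hinge vertices to jointly generic points within $\eta^3$. Then position each right hinge vertex so that the chord $U_{j,i}$ of its twin has vector exactly

$$\ell_{j,i}(\mathbf h_j+i\theta\mathbf k_j).$$

This moves it by $O(\theta)$. Number the vertices $P_a^0$ by increasing $y$, and call the resulting data $p^0$.

**Windows.** The *window* with centre $r$ and width $\delta$ has the form

$$W=\Big(1+\frac{\delta^2}{1+r^2}\Big)w_r .$$

It is the closed interval of priorities on which $W\ge q$, and by (3) its endpoints are $r\pm\delta+O(\delta^2)$. Take a *wide* window, $\delta=3\eta$, at each number that is the sum of a bar or link. Take a *narrow* window, $\delta=2\theta$, at each $r_j$. For small $\eta$ these windows are disjoint.

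Let $f_0$ be the maximum of $q$ and all the forms $W$. It is sublinear on $y>0$, equals $W$ on each window, and equals $q$ elsewhere. A nonempty set $S$ *lies in* a window if $g(p_S^0)$ does.

**Round 6.** Choose a small rational $\epsilon$. Put $F(\emptyset)=0$ and $F(S)=f_0(p_S^0)$, with two exceptions:

$$F(U_{j,0})=\frac{f_0(p^0_{U_{j,0}})}{1+\kappa_j\theta\epsilon/2},\qquad j=1,2.$$

In any representation, the links will fix the triple sites and the sights will confine the other vertices. The bars will then impose the couplings, and the hinges will impose (2).

### 1.3 Obtaining $f$ from a solution

We need to know which of the $2^n$ sets lie in each window.

**Lemma 3.** *Let $r$ be the sum of a given bar or link, or let $r=r_j$. Suppose numbers $c_v\in\{0,\pm1\}$, indexed by sites, satisfy*

$$\sum_v c_v(\tau_v^2-r\tau_v)=0.\tag{5}$$

*Then $c$ is a linear combination of vectors $\mathbf 1_u-\mathbf 1_v$, where $\{u,v\}$ is a twin with sum $r$ or the given bar or link.*

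*Proof.* Each such vector satisfies (5). By genericity, (5) is an identity in the parameters of Round 2. We remove twins and seeds in reverse order of creation. Let $s$ be the parameter of the last one remaining; no other remaining position depends on $s$.

Suppose first that $r$ does not depend on $s$. For a seed, the coefficient of $s^2$ gives $c_v=0$. For a twin with sum $r^*$, it gives $c_-=-c_+$, and the twin then contributes $c_+s(r^*-r)$. So either $c$ vanishes on the twin, or $r^*=r$ and we subtract a permitted vector.

Suppose next that $r$ depends on $s$. Then $r=\tau_u+\tau_v$, where $v$ is in the current seed or twin and $u$ is earlier. Subtract a multiple of $\mathbf 1_u-\mathbf 1_v$ to make $c_v=0$. If $v$ has a twin site $v'$, the coefficient of $s^2$ is $c_{v'}/2$, so $c_{v'}=0$. The coefficient of $s$ now gives $\sum c_v\tau_v=0$. Thus (5) holds with $r=0$, and we continue with that value, which is not the sum of any twin.

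When only hinge twins remain, $r\in\{0,\rho_i,r_j\}$ and $|c_v|\le2$. Then (5) is a quadratic relation with bounded coefficients among the numbers of Round 1. It is therefore again an identity, and the first case finishes the removal. □

Assign a vector $\Delta_v$ to each site. The *equation* of a bar or link $\{u,v\}$ is

$$w_{\tau_u+\tau_v}(\Delta_u-\Delta_v)=0 .$$

Call $\Delta$ *admissible* if it vanishes at triple sites and satisfies all bar equations.

**Lemma 4.** *The link equations force $\Delta$ to be constant on the triple sites. The admissible $\Delta$ are exactly those that vanish on gauges and satisfy $\Delta_v=\theta D_R(z)$ whenever $v$ is assigned to $R$, for some (unique) $z$.*

*Proof.* The six equations on four seeds force their four vectors to be equal. This is an instance of the rigidity of $K_4$ in non-Euclidean normed planes [Dew], and we check it directly. After setting one vector to $0$, it is the nonvanishing of a determinant of degree at most $12$ in the positions, so one example suffices. At positions $(0,1,-1,2)$, the pairs $12,13,34$ equate the first coordinates. The pairs $23,14,24$ then equate the second coordinates.

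A site joined to two such seeds has the same vector, since the two forms are independent. This proves the first claim, and shows that an admissible $\Delta$ is constant on each register. The remaining bars are the couplings, so Lemma 2 applies. The converse is immediate. □

Let $p(z)$ be the data obtained by moving the vertices $P_a^0$ by this admissible displacement.

**Proposition 1.** *For small $\eta$:*

*(i) $p^0$ is ordered, with priorities in $(2,4)$, and distinct nonempty sets have distinct priorities;*

*(ii) the sets in the narrow window at $r_j$ are exactly $U_{j,0}\subset U_{j,-1}\subset U_{j,1}$;*

*(iii) if $S$ lies in a wide window with form $W$, then $W(p_S(z))=F(S)$ for all $z$.*

*Proof.* (i) A chord between the vertices placed at $\pi(t)$ and $\pi(t')$ has priority $t+t'+O(\theta)$. This gives the order and the range.

Each $p_S^0$ is a combination, with coefficients in $\{0,\pm1,\pm2\}$, of the vertices chosen in Round 5 and the hinge chord vectors. The coefficients depend linearly and injectively on $\mathbf 1_S$, so distinct nonempty sets have non-proportional coefficient vectors.

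Regard those vertices, $\theta$, and the numbers of Round 1 as indeterminates. Each vector in the combination is homogeneous of degree one in variables of its own: its coordinates, or $\ell_{j,i}$. Their pairwise determinants are therefore polynomials with no monomials in common, and each is nonzero. So $\det(p_S^0,p_{S'}^0)$ is a nonzero polynomial with bounded coefficients for $S\ne S'$. It stays nonzero after we substitute the generic numbers of Round 1, then a small $\theta$, then the generic vertices.

For (ii) and (iii), write $p_S=\sum_ac_aP_a$, where $c_a=\mathbf 1_S(a)-\mathbf 1_S(a+1)$. Let $c_v$ be the sum of the $c_a$ at site $v$. It telescopes, so $c_v\in\{0,\pm1\}$. Then

$$N_r(p_S^0)=\sum_vc_v(\tau_v^2-r\tau_v)+\eta\sum_{v\text{ triple}}\ \sum_{a\text{ at }v}c_a\sigma_a(2\tau_v-r)+O(\theta).\tag{6}$$

(iii) The left side of (6) is $O(\eta)$, so the first sum vanishes. Each pair in Lemma 3 is a bar with sum $r$ or consists of triple sites. Hence $w_r(\sum_vc_v\Delta_v)=0$ for admissible $\Delta$, and $W(p_S(z))=W(p_S^0)=F(S)$.

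(ii) Now the left side is $O(\theta)$, so both sums vanish. By genericity of the $\sigma_a$, we get $c_a=0$ at all triple sites. By Lemma 3, $\mathbf 1_S$ is a combination of the indicators of the three nested chords.

There are seven such nonempty sets. Each has vector proportional to $\mathbf h_j+t\theta\mathbf k_j$ for some $t$, with priority $r_j+t\theta N_{r_j}(\mathbf k_j)+O(\theta^2)$. The three chords have $t=0,-1,1$ and lie in the window. The sets

$$U_{j,-1}\setminus U_{j,0},\quad U_{j,1}\setminus U_{j,0},\quad U_{j,1}\setminus U_{j,-1},\quad U_{j,0}\cup(U_{j,1}\setminus U_{j,-1})$$

have $t$ approximately $-5,\ 3,\ 11,\ 2.2$. In each case $|t|>2.1$, so they lie outside. □

**Proposition 2.** *For small $\epsilon$, $F$ is strictly increasing and consecutive submodular.*

*Proof.* First consider $S\mapsto f_0(p_S^0)$. It is strictly increasing, because the forms supporting $f_0$ are positive on priorities in $[2,4]$. Let $U,U'$ be consecutive, neither containing the other. If they meet, the priority of $U\cap U'$ lies between those of $U\setminus U'$ and $U'\setminus U$. So in either case

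$$p^0_{U\cap U'}=s\,p^0_U+s'p^0_{U'},\qquad p^0_{U\cup U'}=(1-s)\,p^0_U+(1-s')\,p^0_{U'}$$

with $0\le s,s'<1$. Sublinearity gives the inequality of Definition 1.

Equality forces $f_0$ to be linear on the cone spanned by $p_U^0$ and $p_{U'}^0$. All the nonempty sets involved then lie in one window, which is wide by Proposition 1(ii). So every inequality involving an exceptional value is strict, and survives a small change. □

Fix $j$, and put $u_i=p_{U_{j,i}}(z)/\ell_{j,i}$ and $\phi_i=F(U_{j,i})/\ell_{j,i}$. Dropping the index $j$, (4) gives

$$u_{-1}=(1+\theta\lambda)\mathbf h-\theta\mathbf k,\qquad u_0=\mathbf h,\qquad u_1=(1-\theta(\lambda+\nu))\mathbf h+\theta(1+\mu)\mathbf k .$$

Therefore

$$(1+\mu)u_{-1}+u_1=\gamma u_0,\qquad\gamma=2+\mu+\theta(\lambda\mu-\nu).\tag{7}$$

Since $w_{r_j}(\mathbf k)=0$, we have $\phi_{-1}=\phi_1=(1+\kappa\theta\epsilon/2)\phi_0>0$. As $\kappa\mu=0$,

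$$\gamma\phi_0\le(1+\mu)\phi_{-1}+\phi_1\iff\lambda\mu\le\nu+\kappa\epsilon.\tag{8}$$

**Proposition 3.** *Let $\epsilon$ be small, let $|z|_\infty\le C_0\epsilon$, and let $J$ be the set of indices at which (2) fails. Then $p(z)$ is ordered, and some norm satisfies $\|p_S(z)\|=F(S)$ for every $S$ other than the chords $U_{j,i}$ with $j\in J$.*

*Proof.* The order is inherited from $p^0$. For each nonempty $S$ in question we find a form $L_S$ with $L_S(p_S(z))=F(S)$ and $L_S(p_{S'}(z))\le F(S')$ for all $S'$ in question. Inequalities that are strict at $\epsilon=0$ persist for small $\epsilon$.

If $S$ lies in no window, take the appropriate multiple of $w_r$, where $r=g(p_S^0)$. By (3) and Proposition 1(i), the inequalities for nonempty $S'\neq S$ are strict at $\epsilon=0$.

If $S$ lies in a wide window, take its form $W$. Equality holds inside the window by Proposition 1(iii), and the inequalities outside it are strict at $\epsilon=0$.

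For a narrow window with $j\notin J$, use the two forms $L_i$, $i=\pm1$, defined by $L_i(u_0)=\phi_0$ and $L_i(u_i)=\phi_i$. By (7) and (8), $L_i(u_{-i})\le\phi_{-i}$. Both forms tend to $W$ as $\epsilon\to0$, so the inequalities outside the window hold too.

All these forms are positive on priorities in $[2,4]$, and they span the dual plane. So $\|\cdot\|=\max_S|L_S|$ is the required norm. □

### 1.4 Obtaining a solution from $f$

The next lemma extracts linearity from four values, with no assumption on the order of the data.

**Lemma 5.** *Let $f$ be sublinear on $\mathbb R^2$, and suppose*

$$f(v+ie+je')=V+iE+jE'\qquad(i,j\in\{0,1\}),$$

*with $E,E'>0$. Suppose that $M=f(e)+f(e')<V$, and that $E/f(e)$ and $E'/f(e')$ are both less than $1-M/V$. Then $v$ is parallel to neither $e$ nor $e'$, and some linear form takes $v,e,e'$ to $V,E,E'$.*

*Proof.* Let $\omega_{ij}$ support $f$ at $v+ie+je'$. Comparing with the neighbouring points gives $\omega_{ij}(e)\le E$ if $i=0$ and $\omega_{ij}(e)\ge E$ if $i=1$. The same holds for $e'$ and $j$. In particular $\omega_{11}$ is positive on $e$ and $e'$, and $\omega_{11}(v)\ge V+E+E'-M>0$.

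If $e$ were parallel to $v$, it would thus be a positive multiple of $v$, giving $f(e)=E$. This is excluded, and likewise for $e'$.

If the required form does not exist, there is a relation $\alpha v+\beta e+\beta'e'=0$ with $\Gamma=\alpha V+\beta E+\beta'E'>0$. Applying $\omega_{ij}$ to the relation gives

$$\Gamma=(\beta-i\alpha)\big(E-\omega_{ij}(e)\big)+(\beta'-j\alpha)\big(E'-\omega_{ij}(e')\big).$$

Unless $0<\beta<\alpha$, a choice of $i$ makes the first term nonpositive. The same is true of $\beta'$ and the second term. By symmetry and scaling we may therefore assume $0<\beta<\alpha=1$. Positivity of $\omega_{11}$ gives $\beta'<0$, and taking $i=1$, $j=0$ gives $\Gamma\le M$. Now

$$|\beta'|f(e')=f(v+\beta e)\le V+\beta E,\qquad|\beta'|E'=V+\beta E-\Gamma\ge V+\beta E-M .$$

So $E'/f(e')\ge1-M/V$, a contradiction. □

**Proposition 4.** *For small $\eta$, every $p\in\mathcal R_c(F)$ equals $Tp(z)$ for some $T\in GL_2$ and some solution $z$ of (2).*

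*Proof.* Let $P_a$ be the vertices of $p$, and let $f$ be a corresponding sublinear function. The exceptional values are used only in Step 4, so the choice of $\eta$ does not depend on $\epsilon$.

*Step 1: the triple sites.* Consider a link with sum $r$. All nine chords between its sites lie in the wide window at $r$, so $F$ is given on them by its form $W$.

Take adjacent vertices $a<a'$ at the left site and $b<b'$ at the right site. Put $v=P_b-P_{a'}$, $e=P_{a'}-P_a$ and $e'=P_{b'}-P_b$. Lemma 5 applies, with $V,E,E'$ the values of $W$ on the corresponding base vectors $v^0,e^0,e'^0$. Indeed $M=O(\eta)$, while $V$ is bounded below. Also $f(e)\ge q(e^0)$, and $q(e^0)/W(e^0)$ exceeds $1$ by a fixed amount, by (3), because $g(e^0)$ stays away from $r$. The same holds for $e'$.

So some affine function takes $P_c$ to $w_r(P_c^0)$ at these four vertices. Neighbouring choices of four vertices share three non-collinear ones, by the first assertion of Lemma 5. Hence one affine function works for all six vertices of the link.

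Each triple site $K$ belongs to two links with independent forms. So some affine map $T_K$ takes $P_a$ to $P_a^0$ at its three vertices. These $P_a^0$ are not collinear, so $T_K$ is unique and invertible. For every link $\{K,K'\}$ with sum $r$, it follows that $w_r\circ T_K=w_r\circ T_{K'}$. Evaluating at an arbitrary point and using Lemma 4, we see that all $T_K$ coincide.

Apply this map to the vertices and transform $f$ accordingly. We may now assume that $P_a=P_a^0$ at every triple site.

*Step 2: each single vertex $b$ has $\Delta=P_b-P_b^0=O(\eta^2)$.* Let $r<r'$ be the sums of its sights from $A$ and from $B$. The gauge of the first sight supplies chords with priorities $t_i$ within $\eta/100$ of $r+i\eta$, for $-2\le i\le2$. These lie in no window, so $f=q$ on the five corresponding rays.

The convex function $f(t,1)-w_r(t,1)$ thus equals $(t_i-r)^2$ at $t_i$. It is therefore $O(\eta^2)$ on $[t_{-2},t_2]$, and has slopes $O(\eta)$ on $|t-r|\le3\eta/2$.

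Let $a<a'$ be the first two vertices at $A$. Put $e=P_{a'}-P_a$, $v^0=P_b^0-P_a$ and $v=v^0+\Delta$. The priorities of $v^0$ and $v^0-e$ are within $\eta/100$ of $r-\eta$ and $r$, and

$$f(v)=q(v^0),\qquad f(v-e)=q(v^0-e).\tag{9}$$

A form $\omega$ supporting $f$ at $v^0$ satisfies $\omega=w_r+O(\eta)$ and

$$\omega(\Delta)\le f(v)-f(v^0)=O(\eta^2).$$

The chord from $b$ to the last vertex at $B$ similarly gives $\omega'=w_{r'}+O(\eta)$ with $-\omega'(\Delta)\le O(\eta^2)$. By (3), each $N_\rho$ with $\rho\in[2,4]$ is a combination of $\omega'$ and $-\omega$ with bounded positive coefficients. Hence

$$N_\rho(\Delta)\ge-O(\eta^2)\qquad(2\le\rho\le4).\tag{10}$$

In particular $N_{t_{-2}}(v)>0$, and $N_{g(e)}(v)>0$ since $g(e)=2\tau_A+O(\eta)<r$.

We claim that $N_{t_2}(v)<0$. Otherwise the line $v+se$ meets the rays of priorities $t_2$ and $t_1$ at parameters $0\le s_2<s_1$. The linear form that agrees with $q$ on the rays of priorities $\rho,\rho'$ takes the value

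$$q(e)-y(e)\,(\rho-g(e))(\rho'-g(e))$$

at $e$, where $y(e)>0$ is the second coordinate. This value strictly decreases as $\rho,\rho'>g(e)$ increase. By (9), the difference quotient of $s\mapsto f(v+se)$ on $[-1,0]$ is this value for the priorities of $v^0$ and $v^0-e$. On $[s_2,s_1]$ the quotient is the value for $t_1,t_2$, which is smaller. This contradicts convexity.

So $v$ has positive second coordinate and priority in $(t_{-2},t_2)$, where $f=(1+O(\eta^2))w_r$. By (9), $w_r(\Delta)=O(\eta^2)$.

Now use the last two vertices at $B$, with difference $e'$. The chord vector from $b$ changes by $-\Delta$, and $g(e')>r'$. So (10) gives the same argument with the order of priorities reversed, and $w_{r'}(\Delta)=O(\eta^2)$. The two forms are independent, which proves Step 2.

*Step 3: the bars.* The gauge of a bar with sum $r$ lies in the wide window at $r$. So $f=W$ on five rays, with priorities within $\eta/100$ of $r+i\eta$, and by convexity $f=W$ between them.

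Consider the chord of the bar, using the middle vertex at a triple site. By Step 2 its vector lies in this cone both before and after displacement. Its value under $f$ is prescribed, so its value under $W$ is unchanged. This is the bar equation.

The displacement is therefore admissible. By Lemma 4, $p=p(z)$ with $z=O(\eta^2/\theta)=O(\eta^{1/2})$.

*Step 4: the hinges.* Since $z$ is small, $1+\mu$ and $\gamma$ in (7) are positive. As $f(u_i)=\phi_i$, sublinearity gives the left side of (8). So $z$ satisfies (2). □

*Proof of Theorem 2.* Put $\Phi(\zeta)=p(\Psi(\zeta))$. Propositions 3 and 4 give

$$GL_2\,\Phi(\Sigma)\subseteq\mathcal R(F)\subseteq\mathcal R_c(F)\subseteq GL_2\,\Phi(\Sigma).$$

The vectors $p_1(z),p_2(z)$ join vertices at $A$, so they are constant and independent. Hence $T$, then $z$, then $\zeta$ are recovered from $T\Phi(\zeta)$ by rational functions without poles on this set. With Propositions 2 and 3, this proves everything except (iii).

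For (iii), Lemma 2 produces polynomially many registers, so $n$ is polynomial. Lemma 1 is used four times. There are exponentially many smallness requirements on $\eta$ and $\epsilon$, but each involves only a bounded number of arithmetic operations on sums of previously chosen numbers. Those numbers have a common denominator of polynomial bit length. So every constant in the estimates is at most $2^{\mathrm{poly}}$, and every nonzero quantity that we bound below is at least $2^{-\mathrm{poly}}$, uniformly over the sets $S$.

We can therefore take first $\eta$, and later $\epsilon$, of the form $4^{-\mathrm{poly}}$. There are only six rounds, so all numbers have polynomial bit length. The formula in Round 6 then evaluates $F(S)$ in polynomial time. □

### 1.5 Notes on characterizing representability

Each inequality in Definition 1 involves four values of $F$. No conditions of this kind, however many, characterize representability.

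**Corollary 3.** *For every $k$ there is a consecutive submodular $F$ with $\mathcal R_c(F)=\emptyset$, such that any $k$ of its values are reproduced by ordered data and a convex, subadditive score. There is also a Kalmanson metric that embeds isometrically in no normed plane, although each of its $k$-point subspaces embeds in some normed plane.*

*Proof.* Apply the construction, with $C_0=1$, to the system

$$z_0=\epsilon,\qquad z_0\le z_1\le\dots\le z_k\le0 .$$

It has no solution, so $\mathcal R_c(F)=\emptyset$ by Proposition 4. Any $k$ sets miss the narrow window of one of the $k+1$ inequalities in the chain. Without that inequality there is a solution with entries in $\{0,\epsilon\}$, and Proposition 3 applies. For the metric, replace $k$ by $\binom k2$ and use the distances from Corollary 1. □

To deduce from Theorem 1 that $F$ has optimal consecutive partitions, it suffices to have ordered data with $f(p_S)\ge F(S)$ for all $S$ and equality on consecutive sets. The data admitting such a sublinear $f$ form a set between $\mathcal R(F)$ and $\mathcal R_c(F)$. Theorem 2 and Corollary 3 therefore apply to this relaxation as well.

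We do not treat the weaker relaxation in [Pehl, Section 1.3], which requires equality only on initial and final segments. Our hardness results also concern exact values with polynomially many bits, and say nothing about approximate representation.
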